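# Calibration without Ground Truth or a Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Song, Wang, and Wu (2026) improve a miscalibrated model without labels, provided a second model is known to be calibrated. We show that a model that samples its answers can do without this reference. Its own generations determine a map that rewrites the confidence of a single generation and lowers the loss by at least $\delta$ under *every* ground truth. The best such $\delta$ is the smallest calibration error that any ground truth would leave.

Any supervised online calibrator learns the best guarantee in its class, with its supervised regret, when its labels are replaced by sufficiently large weighted votes. For every convex class of maps containing the constants, coming within $\epsilon$ of a best guarantee of at most $\delta$ takes $\widetilde\Theta(\delta d/\epsilon^2)$ generations, where $d$ is the fat-shattering dimension at scale $\Theta(\epsilon)$. For a model that always states full confidence, one map also serves all abstention thresholds within a logarithmic factor, which is optimal. No bound depends on the number of possible answers.

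## 1 Introduction

Neural networks tend to overstate their confidence, and the standard repairs need labeled data (Guo et al., 2017). Labels are scarcest for the difficult questions on which reliable confidence matters most.

Kong et al. (2026) replace labels with a calibrated reference model. They prove that a primary model can be improved exactly when the two models are not mutually calibrated. Their guarantee rests on the quality of the reference, which unlabeled data cannot confirm. They also note that their convex program may be infeasible for open-ended answers, and they leave online learning open. Another approach calibrates a model to its rate of agreement with itself (Zollo et al., 2026). That approach in turn relies on agreement tracking correctness.

Can a model be provably improved with no labels, no reference, and no assumption about which answers are correct?

We study **sampled models**, which may answer differently each time they are run. The correct answer to a prompt does not depend on the sampler's random seed, and this restricts the calibration curves the model can have. We call the model **self-calibratable** if some ground truth makes its stated confidence calibrated.

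**Example 1.1 (A Model That Contradicts Itself).** A model always states confidence $90\%$.

- On half of the prompts it always gives the same answer.
- On the other half it splits evenly between two answers.

Whatever the truth is, its accuracy $p$ is at most $75\%$. Restating the confidence as $75\%$ lowers the Brier loss by $0.2475-0.3p\ge 0.0225$.

Training on majority-vote labels works in this example, but it is unsafe in general. It would push a deterministic, calibrated model from $70\%$ confidence to $100\%$ and raise its loss by $0.09$.

Our algorithm alternates two steps: (1) hold a vote in which each generation is weighted by how much the current map lowers its confidence; and (2) give the winner to a supervised calibrator as a label. The winner is the outcome under which the current correction looks worst, so a gain against it is a gain against the truth.

### 1.1 Our Contributions

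- **Improvement under Every Ground Truth.** A strictly improving map exists if and only if the model is not self-calibratable (Theorem 3.2). The guarantee with a calibrated reference is a limiting case (Corollary 3.3).
- **Reduction to Supervised Calibration.** Every supervised online learner can be run without labels, with the same regret, on arbitrary prompt sequences (Theorem 3.4). No label-free method improves on the supervised rate in the number of prompts (Proposition 3.5).
- **Tight Generation Complexity.** Our main theorem determines the number of generations needed for every convex class containing the constants, up to logarithms and a constant change of scale (Theorem 3.6). For histogram binning, a constant fraction of the guaranteed gain costs as many generations as it would cost labels, up to logarithms.
- **One Map for All Users.** For a fully confident model, one map is safe under all proper losses and all ground truths. It gives every abstention threshold a logarithmic fraction of its best guarantee, and this fraction is tight (Theorem 3.7).

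### 1.2 Related Work

**Mutual Calibration and Coherence.** Theorem 3.2 applies the projection argument of Kong et al. (2026) to a different feasible set. Their set is tied to common priors (Arieli et al., 2021). Kato (2026) derives sharp label-free lower bounds on calibration error from finite bundles of logically related answers, including repeated answers to one question. He also learns the certifying bets online. That work audits a predictor, whereas we repair one and determine the cost. Projection onto coherent forecasts is known to reduce loss (Predd et al., 2009; Mohri et al., 2025). Our maps see one generation at deployment, so they cannot in general make different generations agree.

**Self-Consistency.** Voting over generations was popularized by Wang et al. (2023). Zollo et al. (2026) prove calibration with respect to self-agreement. Dey et al. (2026) observe that further sampling cannot remove the bias of this target as a predictor of correctness. Our guarantees concern correctness itself.

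**Adversarial Labels.** Optimizing against worst-case labels appears in Balsubramani and Freund (2015), Loog (2016), and Arachie and Huang (2019). Loog, like us, measures gain over a baseline. Our reduction pairs a no-regret learner with a best response, as in Freund and Schapire (1999). It gives a form of calibeating (Foster and Hart, 2023) in which outcomes are never revealed.

**Nested Sampling.** Our objective is a nested expectation (Hu et al., 2020). The multilevel estimator in our upper bound comes from Bujok et al. (2015) and Giles and Goda (2019); see also Şen et al. (2026). Zhang and Amini (2026) study the trade-off between questions and generations for ensembles trained with labels.

## 2 Problem Formulation

**Setup.** A prompt $X\sim\mathcal D$ has an outcome $Y$ in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A **generation** is an independent draw $R=(A,Z)\sim P_X$ with two parts:

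- $A\in\mathcal Y$ is the **answer**.
- $Z\in\mathcal Z$ is the **feature** that a recalibration map may read, such as a confidence score or a hidden state. It determines the stated confidence through a known function $c:\mathcal Z\to[0,1]$.

We take $\mathcal D$ and every $P_x$ to have finite support. No bound depends on the sizes of these supports or on $|\mathcal Y|$.

**Definition 2.1 (Ground Truth).** A ground truth is any family $\eta=(\eta_x)$ of distributions on $\mathcal Y$. Given $X$, the outcome $Y\sim\eta_X$ is independent of the generations.

This covers sampled reasoning and random choice among several models. It also covers a deterministic multiple-choice model run with shuffled options.

**Problem Statement.** Let $W=\mathbb I(A=Y)$. A map $h:\mathcal Z\to[0,1]$ replaces the confidence and keeps the answer, so accuracy is unchanged. Its reduction in Brier loss is

$$g(h;(a,z),y)=\big(c(z)-\mathbb I(a=y)\big)^2-\big(h(z)-\mathbb I(a=y)\big)^2 .$$

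Write $\operatorname{Gain}(h;\eta)=\mathbb E\,g(h;R,Y)$.

**Definition 2.2 (Guaranteed Gain).** The guaranteed gain of $h$ is

$$G(h)=\min_\eta\operatorname{Gain}(h;\eta)=\mathbb E_X\min_{y}\mathbb E[g(h;R,y)\mid X].$$

Throughout, $\mathcal H\subseteq[0,1]^{\mathcal Z}$ is a convex class containing the constant maps. We allow partial corrections, so our benchmark is

$$\delta_{\mathcal H}=\sup_{h\in\mathcal H_c}G(h),\qquad \mathcal H_c=\{(1-s)c+sh: h\in\mathcal H,\ s\in[0,1]\}.$$

A label-free learner may draw prompts and adaptively request generations for any prompt it has drawn. It sees the generations and knows which draw produced each one. It may output any map from $\mathcal Z$ to $[0,1]$.

### 2.1 Extension to Full Distributions

A model may instead report a distribution over outcomes. Then $c$ and $h$ take values in $\Delta(\mathcal Y)$, and $W$ is the one-hot vector of $Y$.

Call a proper loss *regular* if its generator $F$ is strictly convex and continuously differentiable on the closed set of forecasts. Let $D$ be its Bregman divergence. Theorem 3.2 holds for both kinds of report and every regular loss. The learning rates concern confidence reports under Brier loss, for which $D(p,q)=(p-q)^2$.

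## 3 Solution and Theoretical Guarantees

We first identify the best guarantee and then show how to learn it. Proofs are in the appendices.

### 3.1 The Condition for Improvement: Self-Calibration

Each ground truth induces a calibration curve and a calibration error,

$$p_\eta(z)=\mathbb E_\eta[W\mid Z=z],\qquad \operatorname{Cal}(\eta)=\mathbb E\,D\big(p_\eta(Z),c(Z)\big).$$

**Definition 3.1 (Self-Calibration).** A model is self-calibratable if $\operatorname{Cal}(\eta)=0$ for some ground truth $\eta$.

**Theorem 3.2.** *Let $\eta^*$ minimize $\operatorname{Cal}$, and let $h^*=p_{\eta^*}$. Then*

$$\max_hG(h)=G(h^*)=\min_\eta\operatorname{Cal}(\eta).$$

*This value is positive exactly when the model is not self-calibratable. If the model is self-calibratable, every map that changes its confidence with positive probability is harmful under some ground truth.*

The error left by $h^*$ has a simple bound. For confidence reports under Brier loss, $\eta^*_x$ is supported on the maximizers of $\mathbb E[(c-h^*)(Z)\,\mathbb I(A=y)\mid X=x]$. Suppose this weighted vote has a unique winner $y^*(x)$ on each prompt. Then conditional Jensen's inequality gives

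$$\mathbb E|p_\eta(Z)-h^*(Z)|\le\Pr\nolimits_\eta\big(Y\ne y^*(X)\big).$$

So the remaining miscalibration is at most the error rate of the vote.

**Relation to a reference.** A reference and a primary predictor together form a sampled model: choose one of them at random. Let $Q_0,Q_1$ be full-distribution predictors with a finitely supported joint law, and let $\operatorname{Cal}_0,\operatorname{Cal}_1$ be their calibration errors under a regular loss.

**Corollary 3.3.** *For each $\lambda>0$, some map of $Q_1$ alone has gain at least*

$$\min_{\eta'}\big[\operatorname{Cal}_1(\eta')+\lambda\operatorname{Cal}_0(\eta')\big]-\lambda\operatorname{Cal}_0(\eta)$$

*under every ground truth $\eta$. For each $\kappa\ge0$, the best gain that can be guaranteed over ground truths with $\operatorname{Cal}_0\le\kappa$ is $\min\{\operatorname{Cal}_1(\eta):\operatorname{Cal}_0(\eta)\le\kappa\}$.*

The case $\kappa=0$ is the main guarantee of Kong et al. (2026) for regular losses.

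### 3.2 Algorithm: Supervised Learning on Weighted Votes

Take any supervised online learner whose regret against $\mathcal H_c$ is at most $\rho_T$ on every sequence of $T$ labeled examples. In round $t$ it proposes a map $h_t$, and then a prompt $x_t$ arrives.

**Step 1: The Weighted Vote.** Draw $K$ generations $(A_j,Z_j)$ for $x_t$ and choose

$$\hat y_t\in\arg\max_{y\in\mathcal Y}\sum_{j=1}^K\big(c(Z_j)-h_t(Z_j)\big)\,\mathbb I(A_j=y).$$

Weights may be negative. All unseen answers score zero, so at most $K+1$ candidates need checking.

**Step 2: The Supervised Update.** Choose $j$ uniformly at random, and give the learner the example $(Z_j,\mathbb I(A_j=\hat y_t))$.

### 3.3 Theoretical Guarantees

Let $g_t(h,y)=\mathbb E_{R\sim P_{x_t}}g(h;R,y)$. The prompts may be i.i.d. from $\mathcal D$. They may also be any fixed sequence, in which case $\mathcal D$ denotes their empirical distribution.

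**Theorem 3.4.** *For every $K\ge1$,*

$$\frac1T\,\mathbb E\sum_{t=1}^T\min_y g_t(h_t,y)\ \ge\ \Big(\sqrt{\delta_{\mathcal H}}-\frac1{\sqrt K}\Big)_+^2-\frac{\rho_T}{T}.$$

*For i.i.d. prompts, the same lower bound holds for $\mathbb E\,G(\bar h)$, where $\bar h=\frac1T\sum_t h_t$.*

A small $K$ can reduce the guarantee, but never below $-\rho_T/T$. With $k$ confidence bins, running averages have $\rho_T=O(k\log T)$ (Foster and Hart, 2023). Hence $\widetilde O(k/\epsilon)$ prompts bring the gain within $\epsilon$ of the optimum. The next result shows that the supervised rate cannot be beaten.

**Proposition 3.5.** *Let $\mathcal H^+$ extend $\mathcal H$ to one new feature, on which its value is unrestricted. Suppose a label-free learner achieves $G(\hat h)\ge\delta_{\mathcal H^+}-\epsilon$ with probability $3/4$ on every model, using $n$ prompts and any number of generations. Then $n$ labeled examples from any finitely supported distribution suffice, with probability $3/4$, for Brier loss within $9\epsilon$ of the best in $\mathcal H$.*

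We now count generations, which are the main expense. Let $N_{\mathcal H}(\delta,\epsilon)$ be the smallest budget of generations with which some learner achieves $G(\hat h)\ge\delta_{\mathcal H}-\epsilon$ with probability $3/4$, for every $c$ and every model with $\delta_{\mathcal H}\le\delta$. Taking $\delta=1$ imposes no restriction on the model.

Let $d(\gamma)$ be the fat-shattering dimension of $\mathcal H$. It is the largest number of points $z_i$, with levels $r_i$, such that every sign pattern $\sigma$ has some $h\in\mathcal H$ with $\sigma_i(h(z_i)-r_i)\ge\gamma$ for all $i$.

**Theorem 3.6 (Main Result).** *There is an absolute constant $C$ such that, for every $\mathcal Y$, every convex $\mathcal H$ containing the constants, and all $0<C\epsilon\le\delta\le1$,*

$$\frac{\delta}{C\epsilon^2}\big(d(C\epsilon)-1\big)\ \le\ N_{\mathcal H}(\delta,\epsilon)\ \le\ \frac{C\delta}{\epsilon^2}\big(d(\epsilon/C)+1\big)\log^3\frac1\epsilon .$$

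*With $O(\delta\epsilon^{-2}\log^2(1/\epsilon)\log(1/\beta))$ further generations, the learner achieves $G(\hat h)\ge\max\{0,\delta_{\mathcal H}-\epsilon\}$ with probability $1-\beta$.*

Thus $\mathcal H$ can be learned without labels exactly when $d(\gamma)$ is finite at every scale. This is also the classical condition for learning with labels (Alon et al., 1997).

The upper bound spends few generations on most prompts and many on a few. The lower bound uses nearly tied votes, on which an error in the map reduces the guaranteed gain linearly.

| Class | $d(\gamma)$ | Generations |
|---|---|---|
| All maps on $k\ge2$ bins | $k$ | $\widetilde\Theta(k\delta/\epsilon^2)$ |
| Nondecreasing maps on $[0,1]$ | $\Theta(1/\gamma)$ | $\widetilde\Theta(\delta/\epsilon^3)$ |
| Bounded linear probes | $\Theta(1/\gamma^2)$ | $\Theta(\delta/\epsilon^4)$ |

In the first row, take $\epsilon$ to be a small constant times $\delta$. The cost is then $\widetilde\Theta(k/\delta)$ generations, while supervised binning needs order $k/\delta$ labels for the same excess loss. The second row requires no discretization grid.

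In the third row, a probe is $z\mapsto b+\langle w,z\rangle$ on the unit ball of an infinite-dimensional Hilbert space, with $\|w\|\le\min\{b,1-b\}$. Projected online gradient descent over $\mathcal H_c$ has $\rho_T=O(\sqrt T)$ (Zinkevich, 2003). Apply Theorem 3.4 with $T=O(\epsilon^{-2})$ and $K=O(\delta/\epsilon^2)$, followed by Markov's inequality. This shows that the efficient algorithm of Section 3.2 is optimal for probes up to constants.

### 3.4 Extension to All Losses at Once

The map $h^*$ depends on the loss, but a confidence score should serve users whose losses are unknown. We address this for a model that asserts every answer, so that $c\equiv1$.

A user with threshold $\tau\in(0,1)$ earns $W-\tau$ by acting on an answer and $0$ by abstaining. She abstains when the confidence is at most $\tau$. Let $H$ be a confidence drawn from a distribution that depends only on $Z$. Her guaranteed gain, and the best guarantee tailored to her, are

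$$G_\tau(H)=\min_\eta\mathbb E\big[(\tau-W)\,\mathbb I(H\le\tau)\big],\qquad \delta_\tau=\max_HG_\tau(H).$$

**Theorem 3.7.** *Let $c\equiv1$ and $0<\xi\le1/32$. There is a single randomized map $H$ with the following properties.*

1. *Under every ground truth, $\Pr(A=Y\mid H)\le H$, and $H$ is at least as good as $c$ for every finite-valued proper loss.*
2. *For every $\tau$ with $\delta_\tau\ge\xi$, we have $G_\tau(H)\ge\delta_\tau/\big(2\lceil\log_2(1/\xi)\rceil+2\big)$.*

*Conversely, if $|\mathcal Y|\ge3$, there is a model on which every $H$ has $G_\tau(H)\le C\delta_\tau/\log(1/\xi)$ for some $\tau$ with $\delta_\tau\ge\xi$, where $C$ is an absolute constant.*

The construction picks a random geometric scale, a standard device in competitive analysis (Awerbuch et al., 1994). Similar logarithmic factors arise in simultaneous optimization (Goel and Meyerson, 2006).

## 4 Discussion

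**Limitations.** We guarantee improvement, which is weaker than exact calibration. A model that deterministically gives wrong answers is self-calibratable, and Theorem 3.2 shows that no safe map can help it. We assume that equivalent answers are identified, so that exactly one element of $\mathcal Y$ is correct. The learner in Theorem 3.6 searches a finite cover and need not be efficient. Theorem 3.7 uses the population law. We have not measured the gain on real models.

**Future Work.** Two questions remain open: whether the logarithms in Theorem 3.6 are necessary, and what one map can guarantee to all users when the stated confidence is not constant.

## A Proofs of the Main Results

### A.1 More Preliminaries: Corrections and Covers

Identify a map $h$ with its correction $u=c-h$, and write $G(u)$ for its guaranteed gain. Let $\|u\|^2=\mathbb E\,u(Z)^2$, and let $\mathbf e_a$ be the one-hot vector of $a$. Define

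$$v(x;u)=\mathbb E[u(Z)\mathbf e_A\mid X=x],\qquad M(u)=\mathbb E\max_yv_y(X;u).$$

Since $g=2uc-u^2-2u\,\mathbb I(a=y)$,

$$G(u)=\mathbb E[2uc-u^2]-2M(u).\tag{1}$$

The function $M$ is convex and positively homogeneous. Hence $G$ is concave, and

$$G(su)=sG(u)+s(1-s)\|u\|^2\qquad(0\le s\le1).\tag{2}$$

The Brier loss is $2$-Lipschitz in the forecast. Therefore $|g|\le2|u|$ and $|G(u)-G(u')|\le2\,\mathbb E|u-u'|$.

For $K$ generations of one random prompt, let

$$\Gamma_K(u)=\min_y\frac1K\sum_{j=1}^Kg(c-u;R_j,y),\qquad G_K(u)=\mathbb E\,\Gamma_K(u).$$

**Lemma A.1.** $0\le G(u)-G_K(u)\le2\|u\|/\sqrt K$.

*Proof.* Let $\hat v=\frac1K\sum_ju(Z_j)\mathbf e_{A_j}$. Then $G-G_K=2\,\mathbb E[\max_y\hat v_y-\max_yv_y]$. This is nonnegative by Jensen's inequality and is at most $2\,\mathbb E\|\hat v-v\|_2$. Given $X$, the vectors $u(Z_j)\mathbf e_{A_j}$ are independent with mean $v$ and Euclidean norm $|u(Z_j)|$. Therefore

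$$\mathbb E\|\hat v-v\|_2^2\le\|u\|^2/K,\tag{3}$$

which proves the claim. ∎

We use two published results. In both, $C_0$ is an absolute constant and covers have their centers in the class.

**Lemma A.2 (Mendelson and Vershynin, 2003).** *Under every probability measure, and for $0<\gamma<1$, the class $\mathcal H$ has an $L^2$ cover of radius $\gamma$ and size at most $(2/\gamma)^{C_0d(\gamma/C_0)}$.*

**Lemma A.3 (Haussler, 1992).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that under every probability measure it has an $L^1$ cover of radius $\gamma/C_0$ and size at most $S$. Take an i.i.d. sample of size at least $C_0\gamma^{-1}\log(4S/\beta)$. With probability at least $1-\beta$, every $f\in\mathcal F$ satisfies $\mathbb Ef\le3\widehat{\mathbb E}f+\gamma$, where $\widehat{\mathbb E}$ is the sample mean.*

### A.2 Proof of Theorem 3.2

Conditioning on $Z$ gives

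$$\operatorname{Gain}(h;\eta)=\mathbb E\,D(p_\eta,c)-\mathbb E\,D(p_\eta,h).\tag{4}$$

The map $\eta\mapsto p_\eta$ is linear, so its image is compact and convex. The curve $h^*$ minimizes $\mathbb E\,D(p,c)$ over this image. The three-point identity and first-order optimality give, for every $\eta$,

$$\operatorname{Gain}(h^*;\eta)-\mathbb E\,D(h^*,c)=\mathbb E\big\langle\nabla F(h^*)-\nabla F(c),\,p_\eta-h^*\big\rangle\ge0.$$

Thus $G(h^*)\ge\operatorname{Cal}(\eta^*)$. Conversely, (4) gives $G(h)\le\operatorname{Gain}(h;\eta^*)\le\operatorname{Cal}(\eta^*)$ for every $h$.

If $\operatorname{Cal}(\eta^*)=0$, then $\operatorname{Gain}(h;\eta^*)=-\mathbb E\,D(c,h)$. This is negative unless $h=c$ almost surely. ∎

The argument also shows that $\eta^*$ minimizes $\operatorname{Gain}(h^*;\cdot)$. This gives the description of its support in Section 3.1.

### A.3 Proof of Corollary 3.3

Take $X=(Q_0,Q_1)$. Draw $I\in\{0,1\}$ independently with $\Pr(I=0)=\lambda/(1+\lambda)$. Set $Z=(I,Q_I)$ and $c(Z)=Q_I$.

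Let $V_\lambda=\min_\eta[\operatorname{Cal}_1+\lambda\operatorname{Cal}_0]$. Theorem 3.2 gives maps $h_0,h_1$ of the two predictors whose gains satisfy

$$\operatorname{Gain}_1(h_1;\eta)+\lambda\operatorname{Gain}_0(h_0;\eta)\ge V_\lambda\quad\text{for every }\eta.$$

By (4), $\operatorname{Gain}_0\le\operatorname{Cal}_0$. This proves the first claim.

Both calibration errors are continuous and convex on the compact convex set of ground truths. Drawing $Y\sim Q_0$ makes $\operatorname{Cal}_0=0$. The minimax theorem (Sion, 1958) therefore gives

$$\sup_{\lambda>0}(V_\lambda-\lambda\kappa)=\min\{\operatorname{Cal}_1:\operatorname{Cal}_0\le\kappa\}.$$

Take a sequence of $\lambda$ approaching the supremum, and a limit point of the corresponding maps $h_1$. By continuity, this map guarantees the right-hand side whenever $\operatorname{Cal}_0\le\kappa$. No map does better, since $\operatorname{Gain}_1\le\operatorname{Cal}_1$. ∎

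### A.4 Proof of Theorem 3.4

Let $\hat g_t(h,y)$ be the average of $g(h;R_j,y)$ over the generations of round $t$. The vote $\hat y_t$ minimizes $\hat g_t(h_t,\cdot)$. For any fixed $h\in\mathcal H_c$,

$$\begin{aligned}
\mathbb E\sum_t\min_yg_t(h_t,y)
&\ge\mathbb E\sum_t\min_y\hat g_t(h_t,y)
=\mathbb E\sum_t\hat g_t(h_t,\hat y_t)\\
&\ge\mathbb E\sum_t\hat g_t(h,\hat y_t)-\rho_T
\ \ge\ T\,G_K(c-h)-\rho_T .
\end{aligned}$$

The first inequality is Jensen's, since $h_t$ is chosen before the generations are drawn. The second is the regret bound, averaged over the random indices of Step 2. The third replaces $\hat y_t$ by the minimizing outcome for $h$. This chain holds for any loss and any class if $\hat y_t$ is defined to minimize $\hat g_t(h_t,\cdot)$.

It remains to bound $\sup G_K$, which is at least $G_K(0)=0$. Put $\zeta=K^{-1/2}$. Suppose $c-u\in\mathcal H_c$ has gain $G(u)=q>\zeta^2$, and let $s=1-\zeta/\sqrt q$. By Lemma A.1 and (2),

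$$G_K(su)\ge sq+s\big[(1-s)\|u\|^2-2\zeta\|u\|\big]\ge sq-\frac{s\zeta^2}{1-s}=(\sqrt q-\zeta)^2 .$$

Letting $q\to\delta_{\mathcal H}$ proves the first claim.

For i.i.d. prompts, $x_t$ is independent of $h_t$, so $\mathbb E\min_yg_t(h_t,y)=\mathbb E\,G(h_t)$. Concavity of $G$ gives the bound for $\bar h$. ∎

### A.5 Proof of Proposition 3.5

Let $z_0$ be the new feature, let $+$ and $-$ be two answers, and set $c\equiv1$. Turn each labeled example $(z,w)$ into a prompt with the following generations.

- With probability $8/9$, the feature is $z_0$. The answer is $+$ with probability $3/4$ and $-$ otherwise.
- With probability $1/9$, the feature is $z$. The answer is $+$ if $w=1$ and $-$ if $w=0$.

One labeled example lets us simulate any number of generations for its prompt. Let $L$ denote Brier loss on the labeled distribution. Evaluating at the ground truth $Y\equiv+$ gives, for every $h$,

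$$G(h)\le\tfrac1{18}-\tfrac89\big(h(z_0)-\tfrac34\big)^2+\tfrac19\big(L(c)-L(h)\big).$$

If $h(z_0)=3/4$, then $v_+\ge1/6\ge v_-$ on every prompt, and all other coordinates of $v$ vanish. So $Y\equiv+$ is a worst case and equality holds. It follows that

$$\delta_{\mathcal H^+}-G(\hat h)\ge\tfrac19\Big(L(\hat h)-\inf_{h\in\mathcal H}L(h)\Big).\qquad∎$$

### A.6 Proof of Theorem 3.6: Upper Bound

We reduce to finitely many corrections, estimate each gain with error proportional to the size of the correction, and select one. Assume $d(\epsilon/C)<\infty$, and put

$$\Lambda=\big(d(\epsilon/C)+1\big)\log(1/\epsilon)+\log(1/\beta).$$

The constants hidden in $O(\cdot)$ do not depend on $C$ once $C$ is large.

**Step 1: build a finite class.** Let $\gamma=\epsilon/40$. Draw one generation from each of $O(\Lambda/\epsilon)$ fresh prompts. By Lemma A.2, $\mathcal H$ has an empirical $L^1$ cover $\mathcal N$ of radius $\gamma$ with $\log|\mathcal N|=O(\Lambda)$.

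A cover of $\mathcal H$ induces a cover of $\{|h-h'|:h,h'\in\mathcal H\}$ with twice the radius and the square of the size. So Lemma A.3 applies to this class. With probability $1-\beta/2$, the set $\mathcal N$ is then a population $L^1$ cover of radius $4\gamma$.

Define

$$\mathcal U=\{s(c-h):h\in\mathcal N,\ s\in\gamma\mathbb Z\cap[0,1]\}.$$

This set contains $0$, has $\log|\mathcal U|=O(\Lambda)$, and covers the corrections of $\mathcal H_c$ within $5\gamma$. Hence some $u'\in\mathcal U$ satisfies

$$G(u')\ge\max\{0,\ \delta_{\mathcal H}-\epsilon/4\}.\tag{5}$$

**Step 2: estimate the gains.** Fix $u\in\mathcal U$, and let $S_0=\Gamma_1(u)$. For $j\ge1$, draw $2^j$ generations of one prompt. Let $S_j$ be $\Gamma_{2^j}(u)$ minus the average of $\Gamma_{2^{j-1}}(u)$ on the two halves. Then $\sum_{j=0}^J\mathbb ES_j=G_{2^J}(u)$.

Let $v'$ and $v''$ be the vectors $\hat v$ of the two halves. The terms $2uc-u^2$ cancel, leaving

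$$S_j=\max_yv'_y+\max_yv''_y-2\max_y\frac{v'_y+v''_y}2\ \in\ \big[0,\ \|v'-v''\|_\infty\big].$$

By (3) and the conditional independence of the halves, $\mathbb ES_j^2\le4\|u\|^22^{-j}$. This also holds for $j=0$, since $|g|\le2|u|$.

A *block* averages $2^{J-j}$ independent copies of $S_j$ for each $j\le J$, and adds these averages. Each copy uses a fresh prompt, so a block costs $(J+1)2^J$ generations. The same generations serve every $u\in\mathcal U$.

The variance of a block is at most $4(J+1)2^{-J}\|u\|^2$. By Lemma A.1, its squared bias for $G(u)$ is at most $4\cdot2^{-J}\|u\|^2$.

Put $\zeta=\epsilon/(12\sqrt\delta)$, and take the least $J$ with $16(J+2)2^{-J}\le\zeta^2$. By Markov's inequality, a block errs by more than $\zeta\|u\|$ with probability at most $1/4$. Let $\widehat G(u)$ be the median of $\lceil8\log(2|\mathcal U|/\beta)\rceil$ independent blocks. Hoeffding's inequality and a union bound give, with probability $1-\beta/2$,

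$$|\widehat G(u)-G(u)|\le\zeta\|u\|\qquad\text{for all }u\in\mathcal U.\tag{6}$$

We have $J=O(\log(1/\epsilon))$ and $2^J=O(\delta\epsilon^{-2}\log(1/\epsilon))$. So this step costs $O(\Lambda\delta\epsilon^{-2}\log^2(1/\epsilon))$ generations. Since $\epsilon\le\delta$, this bound also covers Step 1.

**Step 3: select a correction.** Let $\hat u$ maximize $\widehat G$ on $\mathcal U$. Output $c-\hat u$ if $\widehat G(\hat u)\ge\epsilon/4$, and output $c$ otherwise.

Assume (5) and (6). Since $\widehat G(0)=0$, both $u=\hat u$ and $u=u'$ satisfy $G(u)\ge-\zeta\|u\|$. For either one, $c-u/2\in\mathcal H_c$, so (2) gives

$$\delta\ge G(u/2)=\tfrac12G(u)+\tfrac14\|u\|^2\ge\tfrac14\|u\|^2-\tfrac12\zeta\|u\|.$$

Therefore $\|u\|\le2\sqrt\delta+2\zeta\le3\sqrt\delta$. By (6), both gains are estimated within $\epsilon/4$.

If the output is $c-\hat u$, then $G(\hat u)\ge0$ and $G(\hat u)\ge G(u')-\epsilon/2\ge\delta_{\mathcal H}-\epsilon$. Otherwise $G(u')<\epsilon/2$, so $\delta_{\mathcal H}<\epsilon$, and the output has gain $0$. ∎

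### A.7 Proof of Theorem 3.6: Lower Bound

We find a cube inside the class, hide one sign in each prompt, and show that a good map must reveal most of the signs. Assume $\epsilon\le\delta/6400$. Let $z_0,\dots,z_n$ be shattered at scale $\gamma=320\epsilon$ with levels $r_i$, where $n\ge1$. It suffices to prove $N_{\mathcal H}(\delta,\epsilon)=\Omega(n\delta/\epsilon^2)$.

**Step 1: find a cube.** Consider the shattering functions restricted to these points. For every vector $\lambda$, one of them has $\langle\lambda,h-r\rangle\ge\gamma\|\lambda\|_1$. By separation, their convex hull contains $r+[-\gamma,\gamma]^{n+1}$.

Mix each function in this hull, with weight $1/4$, with the constant $(2-r_0)/3$. We obtain levels

$$s_i=\tfrac12+\tfrac14(r_i-r_0)\in\big[\tfrac14,\tfrac34\big],\qquad s_0=\tfrac12,$$

such that $\mathcal H$ realizes every vector within $80\epsilon$ of $s$ in each coordinate.

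**Step 2: construct the models.** Put $\omega=\sqrt\delta/2$ and $\alpha=80\epsilon/\omega$, so that $\alpha\le\omega/20$. Set $c(z_0)=\frac12+\omega$ and $c(z_i)=s_i$ for $i\ge1$.

For $\sigma\in\{\pm1\}^n$, let $\theta_i=\sigma_i\alpha$. The prompt $i$ is uniform on $\{1,\dots,n\}$, and its generations have law

$$P_i(+,z_0)=\frac{1+\theta_i}4,\qquad P_i(-,z_0)=\frac{1-\theta_i}4,\qquad P_i(-,z_i)=\frac12 .$$

Write $u_i=u(z_i)$ and $b_i=2s_i-1$. On prompt $i$,

$$\max\{v_+,v_-\}=\tfrac14\big(u_0+u_i+|u_0\theta_i-u_i|\big).$$

So (1) gives

$$2G(u)\le2\omega u_0-u_0^2+\mathbb E_i\big[b_iu_i-u_i^2-|u_0\theta_i-u_i|\big].\tag{7}$$

Equality holds when $u_0\ge0$, because then $v_+\ge0$ and all other answers score zero.

Let $\mu=\mathbb E_i[b_i\theta_i]$. Since $|b_i|\le1/2$, we have $|\mu|\le\alpha/2$, and (7) implies

$$2G(u)\le2\omega u_0-u_0^2+\mu u_0-\tfrac12\mathbb E_i|u_0\theta_i-u_i|.\tag{8}$$

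In particular $\delta_{\mathcal H}\le(\omega+\alpha/4)^2/2\le\delta$, so every model in the family is admissible.

**Step 3: a good map reveals the signs.** By Step 1, the correction $u_0=\omega$, $u_i=\omega\theta_i$ comes from a map in $\mathcal H$. Equality in (7) gives

$$2\delta_{\mathcal H}\ge\omega^2+\omega\mu-\omega^2\alpha^2 .$$

For an arbitrary correction, write $u_0=\omega+\Delta$. Then (8) gives

$$2G(u)\le\omega^2+\omega\mu-\Delta^2+\alpha|\Delta|-\tfrac12\mathbb E_i|\omega\theta_i-u_i|.$$

Estimate $\sigma_i$ by the sign of $u_i$, breaking ties arbitrarily, and let $\mathrm{err}$ be the fraction of mistakes. Each mistake has $|\omega\theta_i-u_i|\ge\omega\alpha$. Using $\alpha|\Delta|-\Delta^2\le\alpha^2/4$ and $\omega\le1/2$,

$$\delta_{\mathcal H}-G(u)\ge\frac{\omega\alpha}4\Big(\mathrm{err}-\frac\alpha\omega\Big)\ge20\epsilon\Big(\mathrm{err}-\frac1{20}\Big).$$

A successful output therefore has $\mathrm{err}\le1/10$. A learner that succeeds with probability $3/4$ has $\mathbb E\,\mathrm{err}\le13/40$.

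**Step 4: count the generations.** We use Assouad's argument, and we even let the learner choose its prompts. Suppose it uses at most $N$ generations, of which $N_i$ come from prompt $i$.

Flipping $\sigma_i$ changes only $P_i$, by KL divergence $\frac\alpha2\log\frac{1+\alpha}{1-\alpha}\le2\alpha^2$. By the chain rule, the two transcripts have divergence at most $2\alpha^2\,\mathbb E_\sigma N_i$.

Average over $i$ and uniform $\sigma$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\alpha\sqrt{N/n}$. Hence

$$\frac{13}{40}\ge\mathbb E\,\mathrm{err}\ge\frac12\Big(1-\alpha\sqrt{N/n}\Big).$$

This gives $N\ge n/(9\alpha^2)=\Omega(n\delta/\epsilon^2)$. ∎

## B Guarantees for All Losses: Proof of Theorem 3.7

For a randomized map $H$, let $f(z)=\Pr(H\le\tau\mid Z=z)$. Then $G_\tau(H)=\tau\,\mathbb Ef-M(f)$. For $m\in[0,1]$, define

$$\varphi(m)=\min\{M(f):0\le f\le1,\ \mathbb Ef=m\},$$

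and let $f_m$ attain the minimum. Then $0\le\varphi(m)\le m$ and $\delta_\tau=\max_m[\tau m-\varphi(m)]$. Scaling a minimizer down shows that $\varphi(m)/m$ is nondecreasing.

### B.1 The Construction

Let $L=\lceil\log_2(1/\xi)\rceil$, and choose $m$ uniformly from $\{1,1/2,\dots,2^{-L}\}$. Flag the generation with probability $f_m(Z)$. Output $H=\varphi(m)/m$ if it is flagged, and $H=1$ otherwise.

Given $m$ and a flag, the accuracy is at most $M(f_m)/m=H$ under every ground truth. Hence $\Pr(A=Y\mid H)\le H$.

Fix a proper loss $\ell$ and a value $q<1$. The function

$$p\mapsto\mathbb E_{W\sim\mathrm{Bernoulli}(p)}[\ell(1,W)-\ell(q,W)]$$

is affine. By propriety it is nonnegative at $q$ and nonpositive at $1$, so it is nonnegative on $[0,q]$. Conditioning on $H$ proves the first property.

Averaging over $m$ gives

$$G_\tau(H)\ge\frac1{L+1}\sum_m\big(\tau m-\varphi(m)\big)_+.$$

Suppose $\delta_\tau\ge\xi$ is attained at $m^*$. Then $m^*\ge\xi$, so some listed $m$ lies in $(m^*/2,m^*]$. For this $m$,

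$$\tau m-\varphi(m)\ge\frac m{m^*}\,\delta_\tau\ge\frac{\delta_\tau}2 .$$

This proves the second property.

### B.2 The Logarithm Is Necessary

Let $J=\lfloor\log_{16}(1/(2\xi))\rfloor\ge1$ and $\nu=4^{-J}/5$. Use one prompt and features $0,\dots,J$, with $\Pr(Z=i)=w4^i$ and $w=3/(4^{J+1}-1)$. Two answers $+$ and $-$ have probabilities

$$\Pr(A=\pm\mid Z=0)=0.4\pm0.4,\qquad \Pr(A=\pm\mid Z=i)=0.4+i\nu\mp0.4\cdot4^{-i}\quad(i\ge1).$$

A third answer takes the remaining probability, which lies in $[0.1,0.2]$.

Consider the thresholds $\tau_j=0.4+(j+1)\nu$ for $1\le j\le J$, and abstain exactly on the features $\{0,j\}$. Under $Y=\pm$, the terms $\pm0.4$ cancel and the gain is $w\nu(j+1+4^j)$. Under any other outcome the gain is at least $0.2\,w4^j$. Thus

$$\delta_{\tau_j}\ge w\nu4^j\ge\tfrac35\,16^{-J}\ge\xi .$$

Suppose some $H$ has $G_{\tau_j}(H)\ge\alpha\delta_{\tau_j}$ for all $j$, where $\alpha>0$. Let $\pi_j(i)=\Pr(H\le\tau_j\mid Z=i)$, which is nondecreasing in $j$. The gain at $\tau_j$ under $Y=\pm$ is $w(B_j\pm0.4E_j)$, where

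$$B_j=\nu\sum_{i=0}^J4^i(j+1-i)\pi_j(i),\qquad E_j=\sum_{i=1}^J\pi_j(i)-\pi_j(0).$$

Both gains are nonnegative at $j=J$. So $0.4|E_J|\le B_J\le\frac{16}9\nu4^J<0.4$, and therefore

$$\sum_{i=0}^J\pi_J(i)=E_J+2\pi_J(0)\le3 .$$

Averaging the two gains at $\tau_j$ gives $B_j\ge\alpha\nu4^j$. Drop the nonpositive terms with $i>j$ and use $\pi_j\le\pi_J$ to get

$$\alpha\le\sum_{i\le j}4^{i-j}(j+1-i)\,\pi_J(i).$$

Summing over $j$ gives $\alpha J\le3\sum_{k\ge0}(k+1)4^{-k}=16/3$. Hence $\alpha=O(1/\log(1/\xi))$. ∎
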